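# Planning Without the Capability Graph: Inapproximability of Cost-to-Goal Discovery and the Canadian Traveller Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An automated scientist seldom knows in advance which of its constructions will work. Hassoon and Dredze (2026) showed that myopic experiment selection fails when measurements must first be unlocked, and they proposed pricing capabilities on a known dependency graph. They left unknown graphs open. We show that this uncertainty is a computational barrier in its own right. The barrier arises even when every build has one prerequisite and unit cost, capabilities are permanent, and posterior inference is trivial. With the graph known, breadth-first search would solve these instances.

When builds succeed independently, approximating the Bayes-optimal expected cost within any constant is NP-hard. Under the Exponential Time Hypothesis, a ratio of $N^{c/\log\log N}$ is also impossible, where $N$ counts builds (Theorem 1). The same bounds hold for the classical undirected stochastic Canadian Traveller Problem, for which we know of no earlier result excluding a constant ratio. When builds depend on $m$ shared hidden bits, a ratio of $m^{1-\varepsilon}$ is PSPACE-hard for every $\varepsilon>0$ (Theorem 2). This exponent is optimal, since optimistic replanning has ratio $O(m)$. A polynomial ratio remains PSPACE-hard for independent builds if instruments can measure whether a build would work (Theorem 3).

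## 1 Introduction

A discovery system must often build something before it can learn anything. The decisive measurement may need an assay, the assay a reagent, and the reagent a synthesis route. Hassoon and Dredze (2026) model this as a stochastic shortest-path problem in belief space. They prove that selectors driven by bounded-horizon information have unbounded approximation ratio. Their planner, CG-Plan, avoids the failure by computing the cost of missing capabilities on a dependency graph.

That graph is an input to CG-Plan, and its authors identify removing this assumption as a main requirement for deployment. In practice a synthesis route may fail, and the agent finds out by trying it. A natural remedy is to place a prior on the graph and plan in belief space. The question is then whether an efficient planner can come close to the best policy that has the same prior and the same means of observation.

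Several features suggest that it can. A wrong move never destroys an option, so the agent can hedge among routes and recover from every mistake. With one prerequisite per build, planning on any particular graph is a shortest-path computation. Similar features are present in the undirected Canadian Traveller Problem of Papadimitriou and Yannakakis (1991), where roads are blocked at random. That problem is PSPACE-complete to solve exactly (Fried et al., 2013), but exact hardness leaves room for good approximations.

We show that neither problem admits them.

**Contributions.**

1. **Independent gates (§4).** We exclude every constant ratio, and an almost-polynomial ratio under a stronger assumption (Theorem 1). The proof uses a product that multiplies hardness gaps. A one-way valve made of undirected random edges transfers the result to the Canadian Traveller Problem.
2. **Shared gates (§5).** We prove PSPACE-hardness of the ratio $m^{1-\varepsilon}$ (Theorem 2). The hidden system acts as a random oracle, and the capability graph verifies a proof whose challenges come from that oracle. Reaching the goal cheaply on a no-instance would amount to forging a proof.
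3. **Measurable gates (§5.4).** Adding instruments to independent builds makes a polynomial ratio PSPACE-hard (Theorem 3).
4. **Optimality of replanning (§6).** Theorem 2 implies that the standard determinize-and-replan rule has the best possible exponent in $m$.

**Scope of the claims.** The results are worst-case statements under standard complexity assumptions. They cover every polynomial-time planner, whatever its heuristic, search procedure or exploration rule. Theorem 2 determines the exponent in $m$. Theorems 1 and 3 leave a gap to the linear upper bound in $N$.

## 2 Problem setting

A *capability network* is a directed graph with $N$ edges, a start $s$ and a target $t$. Vertices are capabilities. An edge $e=(u,v)$ is a build with $\mathrm{req}(e)=\{u\}$, $\mathrm{gain}(e)=\{v\}$ and cost $c(e)\ge0$.

The hidden system contains independent bits $\theta_1,\dots,\theta_m$ with known rational biases, drawn once per episode. An edge is either *sure*, in which case it always works, or carries a condition $\theta_i=0$ or $\theta_i=1$ and works exactly when the condition holds. Some $s$–$t$ path consists of sure edges.

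The agent initially holds $s$. If it holds $u$, it may attempt $e=(u,v)$. It pays $c(e)$, learns whether $e$ works, and if so acquires $v$ permanently. The query is a further fair bit, observable only through an exact probe that requires $t$. Reaching a confident answer therefore means acquiring $t$, and we omit the final probe from the cost. Let $\mathrm{OPT}$ be the least expected cost of an adaptive policy that acquires $t$.

**The traveller version.** Here the graph is undirected and the agent occupies one vertex, initially $s$. It sees which incident edges work and pays for every traversal of a working edge. It must walk to $t$.

**Gaps.** An instance is *$a$-cheap* if $\mathrm{OPT}\le a$. It is *$b$-dear* if every policy has probability at most $1/2$ of reaching $t$ within cost $b$, which implies $\mathrm{OPT}\ge b/2$. A reduction has *gap* $g$ if it outputs an instance and numbers $a,b$ with $b\ge ga$, such that yes-inputs give $a$-cheap instances and no-inputs give $b$-dear ones.

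An estimate of $\mathrm{OPT}$ with ratio at most $g/4$ separates the two cases. So does a planner with ratio at most $g/4$: on a cheap instance it finishes within cost $b$ with probability at least $3/4$, by Markov's inequality. All our final instances have unit costs and $b\le N^{O(1)}$, so simulation detects this. Each hardness statement below thus also applies to planners that use polynomial time per step, under the bounded-error randomized form of its assumption.

## 3 Three kinds of uncertain gating

Gates are *independent* if no two edges use the same bit. The traveller version with independent gates is the classical stochastic Canadian Traveller Problem.

Gates are *measurable* if they are independent and some vertices carry instruments. Reaching such a vertex reveals the status of a specified set of edges.

Gates are *shared* if several edges may use the same bit, as when several protocols rely on one unverified fact.

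| Gates | Hard ratio | Type of hardness | Achievable ratio |
|---|---|---|---|
| Known | none | none | $1$ |
| Independent | every constant | NP | $O(N)$ |
| Independent | $N^{c/\log\log N}$ | Exponential Time Hypothesis | $O(N)$ |
| Measurable | $N^{c}$ | PSPACE | $O(N)$ |
| Shared | $m^{1-\varepsilon}$ | PSPACE | $O(m)$ |

Every row holds for acyclic capability networks and for travellers. The benchmark $\mathrm{OPT}$ has no information that the planner lacks, so these losses are purely computational.

## 4 The independent-gate lower bound

### 4.1 The instance family

We begin with *toll networks*. These are acyclic networks with independent gates, with no edge into $s$ or out of $t$, and with two kinds of edges. A *toll* is sure and costs $1$. A *free* edge costs $0$ and may be uncertain.

A *strategy* is a possibly randomized policy that is allowed to give up. A toll network has *price at least $\Gamma$* if every strategy satisfies
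$$\mathbb E[\text{cost}]\ \ge\ \Gamma\cdot\Pr[\text{acquire }t].$$

A *depth-first* strategy maintains a path of working edges from $s$. In each move it either deletes the last edge, or attempts a previously unattempted edge leaving the end of the path and appends it if it works. A network has *search cost at most $C$* if some depth-first strategy always reaches $t$ and has expected cost at most $C$.

We use the following form of the hardness of maximum coverage (Feige, 1998). There is a polynomial-time map from 3-CNF formulas to set systems on a universe $U$, with an integer $\kappa\ge1$, such that:

- if the formula is satisfiable, some $\kappa$ sets cover $U$;
- otherwise, any $\kappa$ or fewer sets cover at most $2|U|/3$ elements.

A *block* has a path of $3\kappa$ tolls from $s$ to a hub, and a toll from the hub to a vertex for each set. Each set has a sure free edge to a vertex for each of its elements. Each element has a free edge to $t$ that works with probability $1/(100|U|)$.

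The network $G_1$ consists of 500 blocks and a path of $445\kappa$ tolls, sharing only $s$ and $t$.

For toll networks $G$ and $H$, form $G[H]$ by replacing every toll $(u,v)$ of $G$ with an independent copy of $H$ having start $u$ and target $v$. Set $G_j=G_1[G_{j-1}]$.

### 4.2 The lemmas and the theorem

**Lemma 1 (Base gap).** *If the formula is satisfiable, $G_1$ has search cost at most $406\kappa$. Otherwise it has price at least $445\kappa$.*

The entry path makes it wasteful to abandon a block after buying only a few sets. An efficient strategy must therefore cover most of $U$ with few sets.

**Lemma 2 (Gaps multiply).** *If $G$ and $H$ have search costs at most $C$ and $C'$, then $G[H]$ has search cost at most $CC'$. If they have prices at least $\Gamma$ and $\Gamma'$, then $G[H]$ has price at least $\Gamma\Gamma'$.*

Price accounts for strategies that give up. It therefore remains a valid lower bound when a planner interleaves many copies and abandons the unlucky ones.

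**Lemma 3 (One-way valves).** *Given a toll network $G$ with $\Lambda$ edges and an integer $1\le\Gamma\le\Lambda$, one can construct in polynomial time an acyclic capability network and a traveller instance, both with independent gates and unit costs, with the following properties. If $G$ has search cost at most $C$, where $C\ge7$, both are $3\Lambda C$-cheap. If $G$ has price at least $\Gamma$, both are $(\Lambda\Gamma/4)$-dear.*

A valve is a large bundle of two-edge paths whose first edges rarely work. At the entrance, the traveller sees all the first edges at once. From the exit, it must inspect them one at a time. Once crossed, the valve is easy to cross back.

**Theorem 1 (Independent gates).** *For every $j\ge1$, 3-SAT with $\nu$ clauses reduces in time $\nu^{O(j)}$, with gap at least $1.09^j/12$, to unit-cost instances with independent gates. This holds for acyclic capability networks and for the undirected Canadian Traveller Problem. For both problems:*

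1. *Approximating $\mathrm{OPT}$ within any constant is NP-hard.*
2. *For every $\varepsilon>0$, there is no polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation unless NP has quasi-polynomial-time algorithms.*
3. *For some $c>0$, there is no polynomial-time $N^{c/\log\log N}$-approximation unless the Exponential Time Hypothesis fails.*

*Proof sketch.* Lemmas 1 and 2 give $G_j$ a gap of $(445/406)^j$. Lemma 3 is applied only once, so its constant loss does not compound. Appendix A contains all full proofs.

## 5 The shared-gate lower bound

### 5.1 A proof game

Let $Y=\{0,1\}^k$. In each round of the following game, a prover sends a bit $w_i$ and then receives a challenge $y_i\in Y$. A *transcript* is a sequence of rounds $(w_i,y_i)$. The next lemma restates the interactive proof for PSPACE (Lund et al., 1992; Shamir, 1992; Shen, 1992) in the round-by-round form of Canetti et al. (2019).

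**Lemma 4 (Proof game).** *There is a polynomial $n=n(\nu)\ge\nu$ with the following property. Given a quantified Boolean formula $\psi$ of length $\nu$ and $k\le\nu$, one can compute in time $\mathrm{poly}(\nu,2^k)$ a 3-CNF $\Phi$ with at most $n$ clauses, over the bits of an $n$-round transcript, such that:*

1. *If $\psi$ is true, the prover can satisfy $\Phi$ whatever the challenges.*
2. *If $\psi$ is false, some transcripts can be designated* doomed *so that the empty transcript is doomed and every doomed $n$-round transcript violates $\Phi$. For every shorter doomed $\sigma$ and every bit $w$, the extension $(\sigma,w,y)$ is doomed for all but at most $n$ values of $y$.*

### 5.2 The instance family

A vertex of a polynomial-size graph cannot record a whole transcript. Our network records only the last challenge and makes the agent replay the transcript once per clause.

**Links.** A *node* is a pair $(i,y)$ with $0\le i\le n$ and $y\in Y$. The *root* is $(0,0^k)$. A *slot* is a triple $u=(i,y,w)$ with $1\le i\le n$, $y\in Y$ and $w\in\{0,1\}$. Its *tail* is $(i-1,y)$.

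For each $y'\in Y$, the *link* $(u,y')$ leads from that tail to the *head* $(i,y')$ and records round $i$ as $(w,y')$. A *chain* is a directed path of links from the root. Every chain records a transcript.

**Skeleton.** Let $\Phi$ have $r$ clauses. For each $z\in Y$, create junctions $J_{z,0},\dots,J_{z,r}$ and connecting edges $s\to J_{z,0}$ and $J_{z,r}\to t$.

For each $z$, each clause index $l$ and each literal of that clause, make a fresh copy of all nodes and links. Delete from it the links whose recorded round falsifies the literal. Add connecting edges from $J_{z,l-1}$ to the root of the copy, and from its node $(n,z)$ to $J_{z,l}$. All connecting edges are sure.

**The hidden function.** Fix $\varepsilon\in(0,1)$ and an integer $d>4/\varepsilon$. Put $K=n^d$ and $k=\lceil\log_2(6K^2)\rceil$. By padding, assume $\nu$ is large, so that $k\le\nu$.

We use the expanders of Guruswami, Umans and Vadhan (2009). For every fixed $\alpha>0$ and all $L\ge K$, they give an explicit map $E:[L]\times[D_0]\to[M]$ with
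$$D_0=O\big((\log L\,\log K)^{1+1/\alpha}\big),\qquad M\le D_0^2K^{1+\alpha},$$
such that $|E(S\times[D_0])|\ge\frac78D_0|S|$ whenever $|S|\le K$.

Take $\alpha=\varepsilon/2$ and let $[L]$ index the slots. Assign to slot $u$ the $D=8D_0$ *cells* $(p,E(u,p),h)$, for $p\in[D_0]$ and $h\in[8]$. Then
$$\text{any set }S\text{ of at most }K\text{ slots uses at least }\tfrac78D|S|\text{ cells.}\tag{1}$$
Each cell holds $k$ fair hidden bits, so $m\le K^{1+\varepsilon/2}(\log K)^{O(1)}$. Let $F(u)\in Y$ be the bitwise XOR of the cells of $u$.

**Adders.** An *adder* for $u$ has vertices $(p,x)$, for $0\le p\le Dk$ and $x\in Y$. Let $\theta$ be the $p$-th of the $Dk$ bits in the cells of $u$, and let $\mathbf e\in Y$ be the unit vector marking its position within its cell. From $(p-1,x)$ there is an edge to $(p,x)$ with condition $\theta=0$, and an edge to $(p,x\oplus\mathbf e)$ with condition $\theta=1$. The working edges form $2^k$ disjoint tracks. The track that starts at $(0,0^k)$ ends at $(Dk,F(u))$.

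In every copy in the skeleton, replace the links of each slot $u$ by an adder. Add a sure edge from the tail of $u$ to the adder's vertex $(0,0^k)$. For each undeleted link $(u,y')$, add a sure edge from $(Dk,y')$ to the head of that link.

Finally, attach one further adder per slot to $s$, by a sure edge into $(0,0^k)$ and with no exits. Add a *bypass* of $K$ sure edges from $s$ to $t$. All costs are $1$. The traveller instance is the same graph without directions.

### 5.3 The lemmas and the theorem

Suppose $\psi$ is false. Call a set of links *safe* if no two of them have the same head and every chain within it records a doomed transcript.

**Lemma 5 (Safe links do not reach the goal).** *If $\mathcal L$ is safe, the skeleton has no $s$–$t$ path made of connecting edges and copies of links in $\mathcal L$, even when directions are ignored.*

**Lemma 6 (Few observations give safe links).** *Let any procedure adaptively read at most $K$ cells. With probability at least $1/2$, the set of links $(u,F(u))$ for which all cells of $u$ were read is safe.*

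Lemma 6 places no limit on computation and uses no cryptographic assumption. Its randomness comes from the prior.

**Theorem 2 (Shared gates).** *For every $\varepsilon>0$, it is PSPACE-hard to approximate $\mathrm{OPT}$ within $m^{1-\varepsilon}$ on unit-cost instances with $m$ fair hidden bits. This holds for acyclic capability networks and for travellers.*

*Proof sketch.* If $\psi$ is true, the agent plays the proof game with challenges supplied by $F$. It then replays the winning transcript through each clause, at total cost $O(n^2Dk)$. If $\psi$ is false, Lemmas 5 and 6 force cost $\Omega(K)$, which is nearly the cost of reading every hidden bit.

### 5.4 Measuring the gates does not restore tractability

The adders let one hidden fact control many builds. An instrument has a similar effect, because one capability can tell the agent how to get through many unrelated builds.

**Theorem 3 (Measurable gates).** *For some $c>0$, it is PSPACE-hard to approximate $\mathrm{OPT}$ within $N^c$ on unit-cost instances with measurable gates. This holds for acyclic capability networks and for travellers.*

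*Proof sketch.* Replace each link of the skeleton by a bundle of paths that rarely work. An instrument identifies the working paths, but only the instruments of a sparse random set of links are reachable. Those links play the role of $F$.

## 6 Optimistic replanning: a matching planner

CG-Plan assumes favorable outcomes and replans when they fail to occur. The corresponding rule for unknown gates works in rounds. Choose a cheapest $s$–$t$ path with no edge already known to fail, and follow it until it reaches $t$ or an edge fails. A traveller returns to $s$ after a failure. The following bound is standard; see Westphal (2008) for the traveller.

**Proposition 1.** *Optimistic replanning has ratio at most $m+1$ in capability networks and at most $2m+1$ for travellers.*

*Proof.* The cheapest working path is a candidate in every round, and every policy pays at least its cost. Each failed round reveals a bit that was unknown when the round began. Hence at most $m$ rounds fail. ∎

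By Theorem 2, no efficient heuristic or rollout method lowers this exponent unless $\mathrm{PSPACE}=\mathrm{BPP}$. Even with a SAT oracle, which can compute the capability heuristic exactly on general dependency hypergraphs, doing so would give $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$ and collapse the polynomial hierarchy.

## 7 Related work

**Known prerequisites.** Betz and Helmert (2009) and Bäckström, Jonsson and Ordyniak (2021) study the complexity of delete-relaxed planning. Conjunctive prerequisites encode minimum monotone satisfying assignment, whose hardness is studied by Dinur and Safra (2004). Szyfelbein and Dereniowski (2026) give algorithms and lower bounds for decision trees with known precedence constraints. Our instances are easy once their graph is known.

**The Canadian Traveller Problem.** Papadimitriou and Yannakakis (1991) proved the stochastic problem #P-hard. Nikolova and Karger (2008) solved special cases and noted the lack of approximation algorithms. Bnaya, Felner and Shimony (2009) introduced remote sensing. Fried et al. (2013) proved exact PSPACE-completeness, treated dependent edges, and also used gadgets to control the direction of travel. For an explicit list of scenarios, Lim, Hsu and Lee (2017) obtain a polylogarithmic approximation. Our priors have exponentially many scenarios.

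**Inapproximability under uncertainty.** Condon et al. (1997) used probabilistic proof systems to obtain PSPACE-hardness of approximating stochastic problems. Lusena, Goldsmith and Mundhenk (2001) treat partially observable Markov decision processes. Those problems allow irrevocable choices, whereas our agent can revisit every choice.

**Borrowed techniques.** Amplification by edge substitution follows the idea used for longest paths by Karger, Motwani and Ramkumar (1997). Price is a Gittins-type index, like the grade of Dumitriu, Tetali and Winkler (2003). Deriving challenges from a random function is due to Fiat and Shamir (1986); Ben-Sasson, Chiesa and Spooner (2016) analyze the multi-round case. Extending the domain of a random function through an unbalanced expander follows Siegel (2004) and Maurer and Tessaro (2007). Our contribution in §5 is to realize the random function as a planning prior and the verifier as a reachability problem.

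## 8 Discussion: scope and limitations

**What the instances show.** Valuing capabilities beyond a fixed horizon is necessary, as Hassoon and Dredze showed. Our results add that efficient inference and efficient planning on each candidate graph do not combine into efficient planning under uncertainty. Good guarantees need further structure, such as a short list of candidate graphs. The hard instances have long dependency chains, and we make no claim that laboratory problems resemble them.

**Open directions.** The main remaining question is whether independent gates admit an $N^{\varepsilon}$-approximation for every $\varepsilon>0$. We also do not determine the best exponent in $N$ for measurable or shared gates.

## Appendix A: Full proofs

### A.1 Independent gates

We use one observation repeatedly. Suppose a toll network $H$ is attached to the rest of a network only at its start and target. Say that a strategy *crosses* $H$ when it successfully attempts an edge of $H$ into the target of $H$.

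Any strategy for the whole network induces a strategy for $H$: sample all other edges privately, and perform only the attempts inside $H$. This is legal because interior vertices of $H$ can be acquired only through $H$. Thus, if $H$ has price at least $\Gamma$,
$$\mathbb E[\text{cost inside }H]\ \ge\ \Gamma\cdot\Pr[\text{cross }H].\tag{2}$$

**Proof of Lemma 1.** Suppose $\kappa$ sets cover $U$. Search the blocks one after another, depth first, using only those sets. Take the toll path if every block fails. A block costs at most $4\kappa$ and succeeds independently with probability at least $1-e^{-0.01}$. The expected cost is at most
$$\frac{4\kappa}{1-e^{-0.01}}+445\kappa\,e^{-5}<406\kappa.$$

Now suppose the formula is unsatisfiable, and consider a single block. By conditioning on its coins, we may take the strategy to be deterministic. Examine its run on the event that all uncertain edges fail, which has probability at least $0.99$. Suppose that in this run it buys $r$ sets, covering a fraction $f$ of $U$.

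If $f=0$, the strategy never attempts an uncertain edge and cannot succeed. Otherwise its expected cost is at least $0.99(3\kappa+r)$. Every run agrees with this one until its first working uncertain edge, so the success probability is at most $f/100$.

If $r\le\kappa$, then $f\le2/3$, and $(3\kappa+r)/f\ge4.5\kappa$.

If $r>\kappa$, assign each covered element to one purchased set containing it. The $\kappa$ sets with the most assigned elements cover a fraction at least $f\kappa/r$. Hence $r/f\ge1.5\kappa$, and again $(3\kappa+r)/f\ge4.5\kappa$.

The block therefore has price at least $99\cdot4.5\kappa>445\kappa$. The toll path has price at least $445\kappa$. Acquiring $t$ requires crossing one of these 501 parts, so summing (2) proves the claim. ∎

**Proof of Lemma 2.** For search cost, run the depth-first strategy for $G$. When it appends a toll, run the depth-first strategy for $H$ in the corresponding copy. When it deletes that toll, delete the path through the copy. The result is depth-first. Whether a copy is used is independent of its contents, so the expected cost is at most $CC'$.

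For price, take any strategy for $G[H]$, and let $X$ count the copies it crosses. Summing (2) gives $\mathbb E[\text{cost}]\ge\Gamma'\,\mathbb E X$.

Construct a strategy for $G$ that samples all the copies privately and simulates the given strategy. It performs the attempts on free edges of $G$, and it buys a toll when the corresponding copy is first crossed. By induction, the two strategies always hold the same vertices of $G$. The new strategy costs $X$, so $\mathbb E X\ge\Gamma\Pr[\text{acquire }t]$. ∎

**Proof of Lemma 3.** Put $b=\Lambda\Gamma/4$.

*Capability network.* Replace each toll by a path of $\Lambda$ sure edges, and give every edge cost $1$. If $G$ has search cost at most $C$, then $\mathrm{OPT}\le\Lambda C+\Lambda$. A policy stopped at cost $b$ induces a strategy for $G$ that buys at most $\Gamma/4$ tolls. If the price is at least $\Gamma$, that strategy succeeds with probability at most $1/4$.

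*Traveller construction.* For each edge $e=(u,v)$, create a vertex $x_e$ and join $u$ to it by a *connector*. For a toll, the connector is a path of $\Lambda$ sure edges. For a free edge, it is one edge with the same success probability as $e$.

Create vertices $w_{e,1},\dots,w_{e,W}$, where $W=(\Lambda\Gamma)^2$. Join each to $v$ by a sure edge, and to $x_e$ by a *valve edge* that works with probability $1/(\Lambda\Gamma)$. Add a sure bypass of length $\Lambda\Gamma$ from $s$ to $t$. All edges are undirected and have length $1$.

*Cheap case.* The traveller follows the depth-first strategy. At $x_e$ it sees all valve edges and uses a working one. It deletes an edge by retracing its steps. If some $x_e$ has no working valve edge, it retraces its current path to $s$ and takes the bypass. This has probability at most $\Lambda e^{-\Lambda\Gamma}\le1/\Gamma$.

The replacement of each edge of $G$ is traversed at most once in each direction. One traversal takes $\Lambda+2$ steps for a toll and $3$ for a free edge. The expected length is at most $2\Lambda C+6\Lambda+\Lambda\le3\Lambda C$.

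*Dear case.* Stop the traveller after $\lfloor b\rfloor$ steps. It cannot complete the bypass. A *breach* occurs if it visits some $w_{e,i}$ for the first time, has not yet visited $x_e$, and finds that valve edge working. The edge was previously unseen, so each step causes a breach with conditional probability at most $1/(\Lambda\Gamma)$. The total probability of a breach is at most $1/4$.

Without a breach, the first visit to $x_e$ follows a visit to $u$ and a traversal of the whole connector. Consequently, an original vertex $v\ne s$ cannot first be reached along one of its outgoing connectors. It is first reached from some $w_{e,i}$ with $e=(u,v)$, and that vertex was entered from $x_e$.

Define a strategy for $G$ that samples the valve edges privately and simulates the traveller until a breach or the step limit. When the traveller first visits an original vertex, the strategy attempts all free edges leaving it. This supplies the traveller's observations there. When the traveller first visits $x_e$ for a toll $e$, the strategy buys $e$.

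By the preceding paragraph and induction, these attempts are legal and the strategy holds every original vertex visited. It buys at most $b/\Lambda=\Gamma/4$ tolls, so it acquires $t$ with probability at most $1/4$. Adding the breach probability shows that the instance is $b$-dear. ∎

**Proof of Theorem 1.** Put $C=(406\kappa)^j$ and $\Gamma=(445\kappa)^j$. The network $G_j$ has $\Lambda\le\nu^{O(j)}$ edges and contains a path of $\Gamma$ tolls, so $\Gamma\le\Lambda$. By Lemmas 1 and 2, it has search cost at most $C$ in the satisfiable case and price at least $\Gamma$ otherwise. Lemma 3 gives instances with $N\le\nu^{O(j)}$ and gap
$$\frac{\Gamma}{12C}\ \ge\ \frac{1.09^j}{12}.$$

For part 1, take $j$ to be a large constant.

For part 2, take $j=\lceil(\log\nu)^{2/\varepsilon}\rceil$. Then $N$ is quasi-polynomial in $\nu$ and $\log^{1-\varepsilon}N=o(j)$.

For part 3, take $j=\lceil\sqrt\nu\rceil$. Then $\log N=O(\sqrt\nu\log\nu)$, so $\log N/\log\log N=O(j)$. For small $c$ and large $\nu$, the ratio $N^{c/\log\log N}$ is less than a quarter of the gap. Such an approximation would decide 3-SAT in time $2^{o(\nu)}$. The Exponential Time Hypothesis excludes this also when $\nu$ counts clauses (Impagliazzo, Paturi and Zane, 2001). ∎

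### A.2 Shared and measurable gates

**Proof of Lemma 4.** We take $\psi=Q_1x_1\cdots Q_vx_v\,\varphi$ with $\varphi$ a 3-CNF, a form in which the problem is PSPACE-complete. Identify $Y$ with the field of order $2^k$.

For a polynomial $P$ and a variable $x_i$, write $P^0$ and $P^1$ for the restrictions to $x_i=0$ and $x_i=1$. Define
$$\forall_iP=P^0P^1,\qquad \exists_iP=1-(1-P^0)(1-P^1),\qquad R_iP=(1-x_i)P^0+x_iP^1.$$

Start with the usual arithmetization of $\varphi$ as a product over clauses. For $i=v,\dots,1$, apply $R_1,\dots,R_v$ and then the operator for $Q_i$. Number the resulting polynomials in reverse, so that $P_T$ is the arithmetization and $P_{h-1}$ is obtained from $P_h$ by one operator. Here $T=v(v+1)$. All individual degrees are at most $3\nu$, and $P_0$ is the constant truth value of $\psi$.

The verifier keeps a point $\xi\in Y^v$ and a value $\beta$, initially $0$ and $1$. Before stage $h$, the current *claim* is $P_{h-1}(\xi)=\beta$. Let $x_i$ be the variable of the operator at that stage.

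The prover sends a univariate polynomial $g$ of degree at most $3\nu$. The honest choice is $P_h$ with every variable except $x_i$ fixed to $\xi$. The verifier checks that the operator's formula, evaluated on $g(0)$, $g(1)$ and $\xi_i$, gives $\beta$. On challenge $y$, it sets $\xi_i=y$ and $\beta=g(y)$. After the last stage it checks $P_T(\xi)=\beta$ directly.

Send each $g$ one bit per round. Use the challenge that follows its last bit, and ignore the other challenges. The verifier's decision is computed by a circuit of size polynomial in $\nu$, uniformly for $k\le\nu$. In further rounds the prover sends the values of its gates. Let $\Phi$ assert that these values are consistent and that the output is true. Pad with ignored rounds up to a fixed polynomial $n\ge3\nu$ that also bounds the number of clauses.

If $\psi$ is true, honest play satisfies $\Phi$ for all challenges.

If $\psi$ is false, call a transcript doomed when, after its completed stages, a check has failed or the current claim is false. The empty transcript is doomed, and complete doomed transcripts are rejected. Doom can end only in a round that completes a stage whose check passes on a false claim. In that case $g$ differs from the honest polynomial, and $g$ is determined by $(\sigma,w)$. The new claim is true for at most $3\nu\le n$ challenges. ∎

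**Proof of Lemma 5.** Suppose such a path exists, and take it to be simple. Parts of the skeleton with different $z$ meet only at $s$ and $t$, so the path uses a single $z$. It passes through the junctions in order. For each clause, it runs within one literal's copy from the root to $(n,z)$.

Within that copy it never moves to an earlier layer. Indeed, the first such move would directly follow a forward move. Since heads in $\mathcal L$ are distinct, it would reverse the link just used.

Each segment is therefore a chain in $\mathcal L$ ending at $(n,z)$. Distinctness of heads also makes this chain unique. Its transcript satisfies a literal of every clause, which is impossible for a doomed transcript. ∎

**Proof of Lemma 6.** Fix the procedure's private coins, and let it read distinct cells one at a time. A slot is *active* once $D/2$ of its cells have been read, and *complete* once all have been read.

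Fewer than $K$ slots ever become active. Otherwise some $K$ slots would use at most $K+KD/2<\frac78KD$ cells, contradicting (1). Applying (1) to two slots shows that they share at most $D/4$ cells.

Order activations and completions by time, breaking ties in a fixed way. We bound three events.

*(i) Two distinct active slots $u,u'$ have $F(u)=F(u')$.* Fix two positions in the activation order, and condition on the history through the later activation, say that of $u$. Both slots are now determined. Slot $u$ has $D/2$ unread cells, so one of them is not a cell of $u'$. Hence $F(u)\oplus F(u')$ is uniform. The event has probability at most $K^22^{-k}$.

*(ii) A read completes a slot $u$, and $F(u)$ equals the $Y$-coordinate of a slot that is active after that read.* Fix a position in the completion order, and condition on the history up to the choice of the completing cell, before its contents are revealed. This determines $u$ and the set of active slots, while $F(u)$ is uniform. The event has probability at most $K^22^{-k}$.

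*(iii) When $u=(i,y,w)$ becomes active, the links of complete slots contain exactly one chain to its tail, that chain records a doomed $\sigma$, and $(\sigma,w,F(u))$ is not doomed.* At activation, $\sigma$ is determined and $F(u)$ is uniform. By Lemma 4, the event has probability at most $Kn2^{-k}$.

The three bounds sum to at most $3K^22^{-k}\le1/2$. Suppose none of the events occurs. By (i), the links of complete slots have distinct heads.

Consider a chain among them, with slots $u_1,u_2,\dots$. The $Y$-coordinate of $u_{i+1}$ is $F(u_i)$. By (ii), $u_{i+1}$ becomes active strictly after $u_i$ becomes complete. So when $u_i$ becomes active, the preceding part of the chain is already complete, and it is the unique chain to the tail of $u_i$. Starting from the empty transcript, (iii) shows inductively that the chain is doomed. ∎

**Proof of Theorem 2.** For fixed $\varepsilon$, the instance of §5.2 is constructible in polynomial time. Its directed version is acyclic.

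Suppose $\psi$ is true. Put $y_0=0^k$. In round $i$, the agent chooses the winning prover's bit $w_i$ and learns $y_i=F(i,y_{i-1},w_i)$ from the adder attached to $s$. This costs at most $2(Dk+1)$, including failed attempts or the traveller's return.

The resulting transcript satisfies $\Phi$. The agent takes $z=y_n$ and, for each clause, follows its chain through the copy of a true literal. It already knows every hidden bit on this route. The total cost is at most
$$2n(Dk+1)+2+n\big(n(Dk+2)+2\big)\ \le\ 4n^2Dk\ =:\ a.$$

Suppose $\psi$ is false, and stop a policy before its cost exceeds $b=K/2$. An attempt reveals at most one bit. A traveller sees no bit at $s$ and at most two at any other vertex. The policy can thus be simulated by reading at most $K$ cells, and it cannot complete the bypass.

If it reaches $t$, the working edges it has used contain a simple $s$–$t$ path that avoids the bypass. In each adder, every track except the one starting at $(0,0^k)$ has a dead end in layer $0$. Passing through an adder for $u$, in either direction, therefore uses the whole track from $(0,0^k)$ to $(Dk,F(u))$. This reads every cell of $u$.

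The path thus gives a skeleton path whose links all have the form $(u,F(u))$ with $u$ complete. By Lemmas 5 and 6, this has probability at most $1/2$. The instance is $b$-dear.

Finally, $2/d<\varepsilon/2$ and $(1+\varepsilon/2)(1-\varepsilon)<1-\varepsilon/2$. For large $\nu$,
$$\frac ba\ =\ \frac{K^{1-2/d}}{8Dk}\ \ge\ 4m^{1-\varepsilon}.\qquad∎$$

**Proof of Theorem 3.** Use Lemma 4 and the skeleton with $K=n^3$ and $k=\lceil\log_2(12K^2n^2)\rceil$, again assuming $\nu$ is large.

*Construction.* For every slot $u$, add a vertex $A_u$ and a sure edge $s\to A_u$. For every $y'\in Y$, add a leaf $B_{u,y'}$ and an edge $A_u\to B_{u,y'}$ that works with probability $n2^{-k}$. Call the link $(u,y')$ *valid* if this edge works. An instrument at $A_u$ reveals which links of $u$ are valid.

Replace each copy of a link in the skeleton by a *lock*. A lock consists of $4Kn$ parallel three-edge paths, whose outer edges are sure and whose middle edges work with probability $1/(4K)$. An instrument at $B_{u,y'}$ reveals the middle edges of every lock for $(u,y')$.

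Add a sure bypass of length $K+1$. All costs are $1$, all uncertain edges are independent, and $N=n^{O(1)}$. For the traveller, ignore directions.

*Cheap case.* Let $\psi$ be true. In each round, the agent chooses the winning prover's bit and visits $A_u$ for the resulting slot. It takes the first valid $y'$ as the challenge, visits $B_{u,y'}$, and returns to $s$ if it is a traveller. It then replays the transcript through at most $n^2$ locks, using middle edges that it knows to work.

A given slot has no valid link with probability at most $e^{-n}$. The same bound holds for a lock having no working path, and the locks needed are chosen independently of their middle edges. Either failure is known before the replay starts, and the agent then takes the bypass. For large $n$, the expected cost is at most
$$4n+2+n(3n+2)+(K+1)(n+n^2)e^{-n}\ \le\ 4n^2.$$

*Dear case.* Let $\psi$ be false, and stop a policy at cost $K$. Apart from instruments, each step reveals at most one middle edge. The probability that some working middle edge is first revealed in this direct way is at most $K/(4K)=1/4$.

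Let $\mathcal L$ be the growing set of valid links of slots $u$ for which $A_u$ has been visited. Outside the event just bounded, every lock crossed belongs to a link in $\mathcal L$, because its instrument was reached.

Just before the first visit to $A_u$, where $u=(i,y,w)$, call $y'$ *forbidden* if any of the following holds:

- $(i,y')$ is the head of a link already in $\mathcal L$;
- $(i,y')$ is the tail of a previously visited slot;
- $\mathcal L$ has exactly one chain to the tail of $u$, that chain records a doomed $\sigma$, and $(\sigma,w,y')$ is not doomed.

At most $K$ slots are visited, and each adds $n$ links in expectation. At each first visit, the expected number of forbidden values is therefore at most $Kn+K+n\le3Kn$. The links of $u$ are valid independently of the past. So the probability that a forbidden value is ever valid is at most
$$K\cdot3Kn\cdot n2^{-k}\le\tfrac14.$$

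Suppose this never happens. The first rule makes heads in $\mathcal L$ distinct. The second forces the slots of each chain to be visited in order. The third then shows inductively that each chain is doomed. Thus $\mathcal L$ is safe.

The bypass is too long to complete, so by Lemma 5 the policy reaches $t$ with probability at most $1/4+1/4$. The instance is $K$-dear. The gap is $K/(4n^2)=n/4$, which exceeds $4N^c$ for a sufficiently small constant $c>0$ and large $n$. ∎
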